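# Faster than Monte Carlo: a corrected Qknn algorithm for Lipschitz control problems with finitely many actions, with an application to market making

Claude

*Autonomous unpublished manuscript*

## Abstract

Abergel, Huré and Pham characterize the value of a market-making problem as the fixed point of a Bellman operator, and approximate it by a quantization and nearest-neighbour scheme, Qknn. With $M$ grid points in dimension $d$, their error bound is $O(M^{-1/d})$, with a constant exponential in the number of time steps. We add a randomized correction to Qknn. Suppose that the action set is finite, the state space is bounded, the data are bounded and Lipschitz, and the noise has dimension $q$ and a moment of order greater than two. Suppose also that the transition kernel is Lipschitz in total variation, which their density assumption implies. Then $M$ operations in all give the value at any prescribed state with root mean square error $O(M^{-1/2-1/(d+q)+\eta})$, for every $\eta>0$. The constant is polynomial in the number of time steps. The exponent is optimal when $q\ge d$ and rewards may depend on the noise. In their own class, with $q=d$ and finitely many actions, the best exponent lies between $\frac12+\frac1{2d}$ and $\frac12+\frac1{2d-1}$.

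We also extend their fixed point theorem to controlled and self-exciting intensities of linear growth. We compute the fixed point to accuracy $\varepsilon$ in $O(\varepsilon^{-\gamma})$ operations, with $\gamma<2$ independent of the trading horizon. This holds without self-excitation, and for exponential Hawkes flows that have either uniformly distributed excitations or bounded intensities.

## 1. Introduction

A market maker in an order-driven market must decide where to place her orders and when to give up her rank in a queue. Following Avellaneda and Stoikov (2008), many models reduce this problem to a few state variables. Microstructural models, such as that of Huang, Lehalle and Rosenbaum (2015), describe every queue and lead to control problems of high dimension.

Abergel, Huré and Pham (2020), AHP below, treat such a model in two steps. Their Theorem 3.1 identifies the value function with the fixed point of the Bellman operator of a Markov decision process (MDP) with infinitely many steps. Their Theorem 4.1 and Corollary 4.1 make this effective: under a Lipschitz condition on the transition density, Qknn with $M$ grid points has error $O(M^{-1/d})$. This convergence theorem is the main result that we improve.

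Several other methods are available. For discounted problems with a Lipschitz density and finitely many actions, Chow and Tsitsiklis (1989, 1991) showed that the deterministic cost of uniform accuracy $\varepsilon$ is of order $\varepsilon^{-2d}$. Rust (1997) reached $O(\varepsilon^{-4})$ with a random grid, provided the density can be evaluated. The sparse sampling method of Kearns, Mansour and Ng (2002) needs only a simulator. Multilevel estimators of nested expectations cost $O(\varepsilon^{-2-\eta})$ for a fixed number of steps, with a constant at least exponential in that number; see Syed and Wang (2023) and Sun, Wang and Blanchet (2026).

With infinitely many steps, Beck, Jentzen, Kleinberg and Kruse (2023) obtain a cost $\varepsilon^{-c}$, where $c$ becomes large as the discount factor approaches one. Belomestny (2026) shows that the exponent must grow with the smaller of the dimension and the effective horizon, in a class that allows deterministic dynamics. The preprint arXiv:2612.32437 studies how noise lowers the cost of planning at one state without coupling the simulator's draws, and may overlap with our coarse-grid step. A simulator of that kind needs order $\varepsilon^{-2}$ calls even to estimate one mean.

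In this paper we use the same access to the model as Qknn: we evaluate the dynamics and rewards, and we sample and quantize the noise. For Lipschitz problems with finitely many actions, $N$ steps and a kernel that is Lipschitz in total variation, Theorem 4.1 gives the cost

$$
O\Big(N\,(N^3/\varepsilon)^{\gamma+\eta}\Big),\qquad \gamma=\frac{2(d+q)}{d+q+2}<2 .
$$

Theorem 4.2 gives the lower bounds stated in the abstract. It also shows that, without the total variation condition, a bound polynomial in $N$ must have exponent at least $d$.

The algorithm combines three known ideas.

- Qknn serves as a control variate. This goes back to Bakhvalov (1959). For linear Fredholm equations with $C^1$ kernels, Heinrich and Mathé (1993) obtained the rate $M^{-1/2-1/(2d)}$, which is the closest precedent for ours.
- The correction is split into a stored part on a coarse grid and a contracting remainder. This is a nonlinear form of the two-grid methods of Brakhage (1960) and Atkinson (1973), and is related to the biased aggregation of Bertsekas (2019).
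- The remainder is sampled by multilevel Monte Carlo (Heinrich 2001, Giles 2008), in the recursive form of E, Hutzenthaler, Jentzen and Kruse (2021).

The main point is that one coarse grid, independent of $\varepsilon$ and $N$, makes the cost of the recursion independent of the horizon, although the maximum in the Bellman equation is not smooth.

Section 2 describes the order book, and Section 3 characterizes the value function. Section 4 presents the algorithm, its rate, the lower bounds and the application to the order book. Section 5 treats Hawkes flows. The proofs of Theorems 4.1 and 4.2 are in the appendices.

## 2. Model setup

### 2.1. Representation of the order book

We use the book of AHP, with $K$ price levels on each side and unit tick and lot sizes. Its state $z$ is an integer vector that records the queues, the best prices, and the market maker's cash, inventory, order positions and ranks. Write $\operatorname{vol}(z)$ for the total size of the queues.

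There are $D=4K+2$ types of events. Decision $a$ followed by an event of type $j$ leads to a state $\phi_j(z,a)$. One event changes the volume, the prices and the inventory by bounded amounts, and the cash by at most a multiple of the price. Hence every state $z'$ reached from $z$ in $k$ events satisfies

$$
\operatorname{vol}(z')\le \operatorname{vol}(z)+Ck,\qquad |z'|\le C(1+|z|+k)^2. \tag{2.1}
$$

We need nothing else about the matching rule.

To allow self-excitation, we add a factor $y\in\mathbb R_+^p$, with $p\ge0$. Between events, $\dot y=-\beta y$, where $\beta\ge0$. At an event of type $j$, the factor jumps by $\alpha_j+b\omega$. Here $\alpha_j\in\mathbb R_+^p$ and $b\ge0$ are fixed, and $\omega$ is an independent uniform variable on $[0,1]^p$. The basic model of AHP has $p=0$.

**(Hflow)** The intensities $\lambda_j(z,y,a)\ge0$ are Lipschitz in $y$, uniformly in $(z,a)$. Their sum $\lambda$ satisfies $\lambda(z,y,a)\le C(1+\operatorname{vol}(z)+|y|)$.

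The intensities may thus depend on the decision.

### 2.2. Strategies of the market maker

The market maker holds a bounded number of orders, so her decisions form a finite set $A$. A decision that is forbidden in some state is identified there with a permitted one. She decides at the initial time and just after each event, using the past and possibly independent randomization. She keeps her decision until the next event.

## 3. The market-making problem. Characterization of the value function

### 3.1. Definition of the problem

For $x=(t,z,y)$ with $0\le t\le T$, let

$$
V(x)=\sup\ \mathbb E_x\Big[\int_t^T c(Z_s,a_s)\,ds+G(Z_T)\Big],
$$

where the supremum is over strategies and $Z_s$ is the state of the book after the last event.

**(Hgrowth)** The rewards $c$ and $G$ have polynomial growth in $z$.

### 3.2. Formulation as a Markov decision process

For $t\le s\le T$, put $y_s=e^{-\beta(s-t)}y$ and $\pi(s)=\exp\big(-\int_t^s\lambda(z,y_u,a)\,du\big)$. The expected reward up to the next event and the Bellman operator are

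$$
r(x,a)=c(z,a)\int_t^T\pi(s)\,ds+G(z)\pi(T),
$$

$$
\mathcal Tv(x)=\max_{a\in A}\Big\{r(x,a)+\sum_{j=1}^D\int_t^T\lambda_j(z,y_s,a)\,\pi(s)\,\mathbb E\,v\big(s,\phi_j(z,a),y_s+\alpha_j+b\omega\big)\,ds\Big\}.
$$

**Theorem 3.1.** *Assume (Hflow) and (Hgrowth), and let $T>0$ be arbitrary. Then $V$ is the unique fixed point of $\mathcal T$ among measurable functions of polynomial growth. A measurable maximizer in $\mathcal TV$ defines an optimal stationary policy. Moreover, for $N\ge1$,*

$$
|V(x)-\mathcal T^N0(x)|\le C_x\,e^{-N/C}. \tag{3.1}
$$

*If the intensities are bounded, the right side can be replaced by $C_x^N/N!$.*

**Remark 3.1.** The proof in AHP chooses $\gamma_0=c_Qc_\phi e^{CT}$, where their $C$ is proportional to $\gamma_0$. That equation has a solution only for small $T$, and the argument below avoids it. Our argument follows standard lines (Bäuerle and Rieder 2011). Related characterizations are due to Guo, Huang and Huang (2015) and, for Hawkes flows, to Jusselin (2021).

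### 3.3. Proof of Theorem 3.1

*Step 1: the number of events.* Let $n_0=\lceil1+|z|+|y|\rceil$. Write $T_k$ for the time of the $k$th event and $X_k$ for the state just after it, with $T_0=t$ and $X_0=x$. By (2.1) and (Hflow), the intensity after $k$ events is at most $\Lambda(n_0+k)$, where $\Lambda$ depends only on the model.

Under every strategy, the number of events is therefore stochastically dominated by the number $\mathsf Y$ of births, during time $T$, in a Yule process of rate $\Lambda$ with $n_0$ ancestors. This is a sum of $n_0$ independent geometric variables. Its tail decays exponentially and its moments are polynomial in $n_0$.

For any $v$ of polynomial growth, (2.1) now gives

$$
\sup\ \mathbb E_x\sum_{k\ge N}\mathbf 1_{T_k\le T}|v(X_k)|\le C\sum_{k\ge N}(n_0+k)^C\,\mathbb P(\mathsf Y\ge k). \tag{3.2}
$$

The right side has polynomial growth in $x$ and is at most $C_xe^{-N/C}$. If $\lambda\le\Lambda$, we may replace $\mathbb P(\mathsf Y\ge k)$ by $(\Lambda T)^k/k!$, which gives the factorial bound.

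*Step 2: existence.* Conditioning at each event shows that the reward of a strategy is $\mathbb E_x\sum_k\mathbf 1_{T_k\le T}\,r(X_k,a_k)$. By backward induction, $\mathcal T^N0$ is the optimal value of the first $N$ terms. Applying (3.2) to $\max_a|r(\cdot,a)|$ proves the stated error bounds. It also bounds all the $\mathcal T^N0$ by one function of polynomial growth. Since $A$ is finite, dominated convergence gives $V=\mathcal TV$.

*Step 3: uniqueness and optimality.* If $v=\mathcal Tv$ has polynomial growth, then

$$
|v-\mathcal T^N0|(x)\le\sup\mathbb E_x\big[\mathbf 1_{T_N\le T}|v(X_N)|\big],
$$

which tends to zero by (3.2). Hence $v=V$. Finally, iterate $V=\mathcal TV$ along a maximizer. The remainder tends to zero for the same reason, so this policy earns $V$. ∎

## 4. Numerical resolution

### 4.1. Framework

The notation of Sections 4.1 and 4.2 is independent of the order book. Let $E$ and $\Xi$ be separable metric spaces, in which distances may be infinite. Let $\xi$ be a noise variable in $\Xi$, and let $A$ be finite. On $E\times A\times\Xi$ we are given dynamics $F$ with values in $E$, a reward $f$, and a weight $w\ge0$ with $\mathbb E\,w(x,a,\xi)\le1$. The transition kernel is

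$$
P^av(x)=\mathbb E\big[w(x,a,\xi)\,v(F(x,a,\xi))\big].
$$

Its missing mass is the probability of termination. Given a terminal reward $g$, the Bellman equation is

$$
V_N=g,\qquad Q_n(x,a)=\mathbb Ef(x,a,\xi)+P^aV_{n+1}(x),\qquad V_n=\max_aQ_n(\cdot,a). \tag{4.1}
$$

The state space and the data may depend on $n$; we omit this index. Fix $B,S\ge2$ and integers $d,q\ge1$.

**(Hgrid)** For every $h\in(0,1]$ we are given a grid of at most $Sh^{-d}$ points in $E$, with a measurable projection $x\mapsto\hat x$ such that $\operatorname{dist}(x,\hat x)\le h$. We are also given a quantizer $e\mapsto\hat e$ on $\Xi$, with at most $Sh^{-q}$ values and known weights, such that $\|\operatorname{dist}(\xi,\hat\xi)\|_2\le h$.

**(HLip)** We have $|A|\le B$, $w\le B$ and $|f|,|g|\le S$. For the sum of the distances in $(x,e)$, the map $F$ is $B$-Lipschitz and $f,w,g$ are $S$-Lipschitz.

**(HTV)** For all bounded measurable $v$ and all $a,x,x'$,

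$$
|P^av(x)-P^av(x')|\le S\operatorname{dist}(x,x')\,\|v\|_\infty .
$$

An *operation* is an evaluation of the data, a draw of $\xi$, a projection, a table access or an arithmetic operation. On regular grids, projections are computed by rounding.

**Remark 4.1.** When $A$ is finite, the setting of Theorem 4.1 and Corollary 4.1 of AHP is a special case, with $w=1$, $q=d$ and $f$ independent of the noise. Take for $E$ the bounded support of their training distribution, and for $\Xi$ the support of the noise. They assume Lipschitz data, and integrating their Lipschitz condition on the density gives (HTV). The quantizers exist because a variable in $\mathbb R^q$ with a moment of order greater than two has $n$-point quantizers with $L^2$ error $O(n^{-1/q})$ (Graf and Luschgy 2000, Section 6).

Models on $[0,1]^d$ given by a density that is Lipschitz in both variables are also covered. Take $\xi$ uniform, $F(x,a,e)=e$, and $w$ equal to the density.

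### 4.2. Presentation and rate of convergence of the corrected algorithm

The parameters are $h,\eta\in(0,1]$, integers $k\ge0$ and $m\ge1$, and positive numbers $J,\sigma$. They are chosen in Appendix A.

**Stage 1: Qknn.** Use the grid and quantizer of mesh $h$. Put

$$
\hat w(x,a,e)=\frac{w(\hat x,a,\hat e)}{\max\{1,\mathbb E\,w(\hat x,a,\hat\xi)\}},
$$

and define

$$
\begin{aligned}
Hv(x,a,e)&=f(x,a,e)+w(x,a,e)\,v(F(x,a,e)),\\
\hat Hv(x,a,e)&=f(\hat x,a,\hat e)+\hat w(x,a,e)\,v(F(\hat x,a,\hat e)).
\end{aligned}
$$

Starting from $\bar V_N=g$, compute

$$
\bar Q_n(x,a)=\mathbb E\,\hat H\bar V_{n+1}(x,a,\xi),\qquad \bar V_n=\max_a\bar Q_n(\cdot,a).
$$

The expectations are finite sums that depend on $x$ only through $\hat x$. We store them, together with the denominators of $\hat w$. When $w=1$, this is Qknn.

Set

$$
\rho_n=H\bar V_{n+1}-\hat H\bar V_{n+1},\qquad \Phi_{n,x}(y)=\max_a\{\bar Q_n(x,a)+y_a\}-\bar V_n(x)\quad(y\in\mathbb R^A).
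$$

The map $\Phi_{n,x}$ vanishes at zero and is 1-Lipschitz for the maximum norm. By (4.1), the errors $U_n=V_n-\bar V_n$ and $Y_n=Q_n-\bar Q_n$ satisfy

$$
U_N=0,\qquad Y_n(x,a)=\mathbb E\rho_n(x,a,\xi)+P^aU_{n+1}(x),\qquad U_n(x)=\Phi_{n,x}(Y_n(x,\cdot)). \tag{4.2}
$$

**Stage 2: an estimator of the correction.** Let $\Gamma$ be the grid of mesh $2^{-k-1}/S$, with projection $x\mapsto x^\circ$. We call it the coarse grid. Suppose that a table $\theta_n(z,a)$ is given for $z\in\Gamma$ and $a\in A$. It is meant to approximate $P^aU_{n+1}(z)$.

Let $\operatorname{Av}_j[\,\cdot\,]$ denote the average of $\lceil J4^{(1+\eta)j}\rceil$ independent copies of the expression in brackets. Put $\hat U_n^\ell=0$ if $\ell\le0$ or $n=N$. Otherwise define recursively, for $\ell'\le\ell+1$,

$$
\begin{aligned}
\Pi_n^{\ell,\ell'}(x,a)&=\sum_{i=1}^{\ell'}\operatorname{Av}_{\ell-i}\Big[w(x,a,\xi)\,\big(\hat U^i_{n+1}-\hat U^{i-1}_{n+1}\big)(F(x,a,\xi))\Big],\\
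\hat Y_n^\ell(x,a)&=\operatorname{Av}_\ell\big[\rho_n(x,a,\xi)\big]+\theta_n(x^\circ,a)+\Pi_n^{\ell,\ell-k}(x,a)-\Pi_n^{\ell,\ell-k}(x^\circ,a),\\
\hat U_n^\ell(x)&=\Phi_{n,x}\big(\hat Y_n^\ell(x,\cdot)\big).
\end{aligned} \tag{4.3}
$$

Empty sums are zero. Every average and every recursive call uses fresh randomness.

**Stage 3: the table.** For $n=N-1,\dots,0$ and $(z,a)\in\Gamma\times A$, draw $\tilde\theta_n(z,a)=\Pi_n^{m,m}(z,a)$. This uses only the tables of later times. Let $\theta_n(z,a)$ be its projection on $[-2\sigma,2\sigma]$.

At a requested pair $(n,x)$, the algorithm returns

$$
\hat Q_n(x,a)=\bar Q_n(x,a)+\hat Y_n^m(x,a),\qquad \hat V_n(x)=\max_a\hat Q_n(x,a).
$$

When (HTV) is not assumed, we use the *variant without coarse grid*: take $k=-1$, delete the two terms containing $x^\circ$ from (4.3), and omit Stage 3.

The following is our main result. It is proved in Appendix A.

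**Theorem 4.1.** *Assume (Hgrid) and (HLip), and let $\gamma=2(d+q)/(d+q+2)$. For each $\eta\in(0,1]$ there is $\kappa=\kappa(d,q,\eta)$ with the following property. For every $\varepsilon\in(0,1]$, the parameters can be chosen so that*

$$
\Big\|\max_a|\hat Q_n(x,a)-Q_n(x,a)|\Big\|_2\le\varepsilon\qquad\text{for all }n<N,\ x\in E.
$$

*The number of operations, including all precomputation and one request, is at most*

1. *$(BS)^\kappa\,N\,(N^3/\varepsilon)^{\gamma+\eta}$, if (HTV) holds;*
2. *$S^\kappa B^{\kappa N}\,\varepsilon^{-\gamma-\eta}$ for the variant without coarse grid, which does not need (HTV).*

**Corollary 4.1.** *Assume (Hgrid), (HLip) and (HTV), and let $\eta>0$.*

1. *With $M$ operations, as $M\to\infty$,*
$$
\sup_{n<N,\ x\in E}\|\hat V_n(x)-V_n(x)\|_2\le C\,N^4\,M^{-\frac12-\frac1{d+q}+\eta},\qquad C=C(B,S,d,q,\eta).
$$
2. *The policy that maximizes a fresh draw of $\hat Q_n$ at each step loses at most $2N\varepsilon$ in expectation.*
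3. *If the data do not depend on $n$ and $\mathbb E\,w\le\beta_0<1$, the infinite-horizon value at a given state is computed with root mean square error $\varepsilon$ in $O(\varepsilon^{-\gamma-\eta})$ operations. The exponent does not depend on $\beta_0$.*

**Remark 4.2.** Part 1 also bounds $\|\hat V_n(X_n)-V_n(X_n)\|_2$ for any $X_n$ independent of the algorithm, which is the error that AHP measure. In their setting it replaces $M^{-1/d}$ by $M^{-1/2-1/(2d)+\eta}$, although our $M$ counts all operations and theirs counts only grid points.

Unlike Qknn, the algorithm simulates at each request. Some such change is necessary, since a nearest-neighbour table on $M$ points cannot approximate a nonconstant affine function on a cube to better than order $M^{-1/d}$. Our constants grow at least exponentially with $d$.

For the lower bounds, take $E=[0,1]^d$, $\xi$ uniform on $[0,1]^q$, and $w=1$. Take $B$ and $S$ large enough in terms of $d$ and $q$. An *$M$-query method* is any adaptive randomized method that evaluates the data at most $M$ times. Its error on a class is its worst root mean square error for $V_n(x)$ over that class and over $(n,x)$.

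**Theorem 4.2.** *There is $c_0=c_0(d,q)>0$ such that the following hold.*

1. *Let $q\ge d$ and $N\ge2$. On the class defined by (HLip) and (HTV), every $M$-query method has error at least $c_0M^{-1/2-1/(d+q)}$.*
2. *Let $q=d$ and $N\ge2$. On the subclass with $f=0$ and a transition density that is bounded by $S$ and $S$-Lipschitz in the current state, the error is at least $c_0M^{-1/2-1/(2d-1)}$.*
3. *Let $\varepsilon=2^{-j-4}$ and $N=dj$, with $j\ge1$. On the class defined by (HLip) alone, error at most $\varepsilon$ requires $M\ge\frac78(16\varepsilon)^{-d}$.*

The proof is in Appendix B. The examples in part 2 satisfy the assumptions of AHP. In part 3, $N$ is logarithmic in $1/\varepsilon$. So for $d\ge2$, the first bound of Theorem 4.1 is false without (HTV).

### 4.3. Application to the order book

Fix an initial state $x_0=(0,z_0,y_0)$. From now on, constants may depend on the model, on $T$ and on $x_0$.

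Let $\mathcal Z_n$ be the set of books reachable in at most $n$ events. By (2.1), its size is polynomial in $n$, and it can be listed in polynomial time. At step $n\le N$ we use the state space

$$
E_n=[0,T]\times\mathcal Z_n\times[0,R_n]^p,\qquad R_n=|y_0|_\infty+n\big(\max_j|\alpha_j|_\infty+b\big).
$$

The distance between two states with the same book is $|t-t'|+|y-y'|/N$. It is infinite between states with different books.

The noise $\xi=(j,u,\omega)$ is uniform on $\{1,\dots,D\}\times[0,1]\times[0,1]^p$, with infinite distance between different values of $j$. We omit $\omega$ when $b=0$. With $s=t+u(T-t)$, put $g=0$ and

$$
\begin{aligned}
F&=\big(s,\ \phi_j(z,a),\ y_s+\alpha_j+b\omega\big),\\
w&=D(T-t)\,\lambda_j(z,y_s,a)\,\pi(s),\\
f&=(T-t)\,c(z,a)\,\pi(s)+G(z)\,\pi(T).
\end{aligned} \tag{4.4}
$$

Then $\mathbb E\,w=1-\pi(T)\le1$, and (4.1) gives $V_0=\mathcal T^N0$. An evaluation of (4.4) counts as one operation. The function $\pi$ is explicit when the intensities are affine in $y$.

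**Lemma 4.1.** *Under (Hflow) and (Hgrowth), these data satisfy (Hgrid) and (HLip) with $B,S\le CN^C$ and $d=p+1$. We have $q=p+1$ if $b>0$, and $q=1$ if $b=0$. If the intensities are bounded, $B$ can be taken independent of $N$.*

*Proof.* Regular grids give (Hgrid), because $R_N/N\le C$. The derivatives of $y_s=e^{-\beta u(T-t)}y$ in $t$ and $u$ are $O(N)$. The factor $1/N$ in the distance therefore makes the Lipschitz constant of $F$ independent of $N$.

On $E_n$ the intensities are $O(N)$ and the rewards are $O(N^C)$. Both $\lambda_j(z,y_s,a)$ and

$$
-\log\pi(s)=\int_0^{s-t}\lambda(z,e^{-\beta v}y,a)\,dv
$$

have Lipschitz constants $O(N)$. This gives the bounds on $f$ and $w$. Finally, $w\le DT\sup\lambda$. ∎

**Proposition 4.1.** *Assume (Hflow), (Hgrowth) and $p=0$. For every $T$ and $\eta>0$, the value $V(x_0)$ is computed with root mean square error $\varepsilon$ in $O(\varepsilon^{-1-\eta})$ operations. A strategy with expected loss at most $\varepsilon$ can be run at the same order of cost.*

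*Proof.* By (3.1), some $N=O(\log(1/\varepsilon))$ makes the truncation error at most $\varepsilon/4$. By (3.2), this can be arranged for all strategies at once.

The type and time of the next event have density $\mathbf 1_{t<s\le T}\,\lambda_je^{-\lambda(s-t)}$. Its Lipschitz constant in $t$, for the $L^1$ norm, is $O(N^2)$. So (HTV) holds with $S\le CN^C$.

Apply Theorem 4.1(1) with $d=q=1$ and accuracy $\varepsilon/(4N)$. All powers of $N$, $B$ and $S$ are polylogarithmic in $1/\varepsilon$. For the strategy, use Corollary 4.1(2) for the first $N$ decisions and any rule afterwards. ∎

**Remark 4.3.** Proposition 4.1 of AHP has a rate that deteriorates with the dimension of the book, whereas here only the constant does. However, when $p=0$ time is the only continuous variable, and high-order time stepping can give better exponents; see Fearnley, Rabe, Schewe and Zhang (2010) for finite models. The algorithm is intended for models with several continuous variables, to which we now turn.

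## 5. Extension to Hawkes processes

Take $p=D$ and $\lambda_j=\lambda_j^0+y_j$. For $b=0$ this is the exponential Hawkes model in Section 5 of AHP. For $b>0$ the excitations are random, as in Dassios and Zhao (2013). More generally, (Hflow) allows the intensities to depend on the queues and on the market maker's orders. We impose no stability condition.

**Theorem 5.1.** *Assume (Hflow), (Hgrowth) and $p\ge1$. For every $T$ and $\eta>0$, the value $V(x_0)$ is computed with root mean square error $\varepsilon$ in $O(\varepsilon^{-\gamma-\eta})$ operations, where*

1. *$\gamma=2(p+1)/(p+2)$ if $b>0$;*
2. *$\gamma=2(p+2)/(p+4)$ if $b=0$ and the intensities are bounded.*

*Proof.* *Step 1: $b>0$.* We check (HTV). Let $\chi$ be the uniform density on $[0,b]^p$. The measure $P^a(x,\cdot)$ is the image of the density

$$
(j,s,\tilde y)\longmapsto\mathbf 1_{t<s\le T}\,\lambda_j(z,y_s,a)\,\pi(s)\,\chi(\tilde y-y_s-\alpha_j)
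$$

under the map $(j,s,\tilde y)\mapsto(s,\phi_j(z,a),\tilde y)$, which does not depend on $(t,y)$.

Compare two states $(t,z,y)$ and $(t',z,y')$ at distance $\delta$, with $t\le t'$. The interval $t<s\le t'$ contributes at most $CN\delta$ to the $L^1$ distance between the densities. For $s>t'$, the two values of $y_s$ differ by at most $CN\delta$, and those of $\lambda_j\pi$ by at most $CN^2\delta$. Also $\|\chi(\cdot-v)-\chi\|_{L^1}\le2|v|_1/b$. The $L^1$ distance is thus at most $CN^2\delta$.

Take $N=O(\log(1/\varepsilon))$ in (3.1). Lemma 4.1 and Theorem 4.1(1), with $d+q=2p+2$, give the result.

*Step 2: bounded intensities.* The factorial bound in Theorem 3.1 allows $N=o(\log(1/\varepsilon))$. By Lemma 4.1, $B$ is constant and $S\le CN^C$. Hence $S^\kappa B^{\kappa N}=\varepsilon^{-o(1)}$. Theorem 4.1(2), with $d+q=p+2$, completes the proof. ∎

## Conclusion

For finitely many actions, the assumptions under which Qknn converges at rate $M^{-1/d}$ allow a rate faster than $M^{-1/2}$, with polynomial dependence on the horizon. That dependence lets the rate pass to the fixed point of the market-making problem.

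Three questions remain. We have not removed the loss $M^\eta$. We have not closed the gap between $2d$ and $2d-1$ for rewards independent of the noise. Unbounded Hawkes intensities with deterministic excitations are covered by Theorem 3.1 but not by Theorem 5.1.

## References

Abergel, F., Huré, C. and Pham, H. (2020). Algorithmic trading in a microstructural limit order book model. *Quant. Finance* 20. arXiv:1705.01446.

Atkinson, K. (1973). Iterative variants of the Nyström method for the numerical solution of integral equations. *Numer. Math.* 22.

Avellaneda, M. and Stoikov, S. (2008). High-frequency trading in a limit order book. *Quant. Finance* 8.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Bäuerle, N. and Rieder, U. (2011). *Markov Decision Processes with Applications to Finance*. Springer.

Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

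Belomestny, D. (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Bertsekas, D. (2019). Biased aggregation, rollout, and enhanced policy improvement for reinforcement learning. Preprint.

Brakhage, H. (1960). Über die numerische Behandlung von Integralgleichungen nach der Quadraturformelmethode. *Numer. Math.* 2.

Chow, C.-S. and Tsitsiklis, J. (1989). The complexity of dynamic programming. *J. Complexity* 5.

Chow, C.-S. and Tsitsiklis, J. (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control* 36.

Dassios, A. and Zhao, H. (2013). Exact simulation of Hawkes process with exponentially decaying intensity. *Electron. Commun. Probab.* 18.

E, W., Hutzenthaler, M., Jentzen, A. and Kruse, T. (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.* 2.

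Fearnley, J., Rabe, M., Schewe, S. and Zhang, L. (2010). Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Guo, X., Huang, X. and Huang, Y. (2015). Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates. *Adv. Appl. Probab.* 47.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer.

Heinrich, S. and Mathé, P. (1993). The Monte Carlo complexity of Fredholm integral equations. *Math. Comp.* 60.

Huang, W., Lehalle, C.-A. and Rosenbaum, M. (2015). Simulating and analyzing order book data: the queue-reactive model. *J. Amer. Statist. Assoc.* 110.

Jusselin, P. (2021). Optimal market making with persistent order flow. *SIAM J. Financial Math.* 12.

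Kearns, M., Mansour, Y. and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.

Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica* 65.

Sun, Y., Wang, G. and Blanchet, J. (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*. arXiv:2301.04095.

*When does noise make optimal planning easier?* (2026). arXiv:2612.32437.

## Appendix A. Proof of Theorem 4.1 and Corollary 4.1

The first lemma bounds the size of the correction. The second controls the effect of errors in the table. The last two bound the error and the cost of (4.3).

Put $L=3S^2N$ if (HTV) is assumed, and $L=3S^2NB^{N+1}$ otherwise. Choose

$$
\sigma=15B^3LNh,\qquad J=73\,s_\eta B^3,\qquad s_\eta=\sum_{j\ge-1}4^{-\eta j}.
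$$

**Lemma A.1.** *For all $n,x,a$, the quantities $|U_n(x)|$, $|Y_n(x,a)|$ and $\|\rho_n(x,a,\xi)\|_2$ are at most $\sigma$. Stage 1 takes $O(NBS^2h^{-d-q})$ operations.*

*Proof.* We have $\|V_n\|_\infty\le2SN$. Under (HTV), equation (4.1) gives $\operatorname{Lip}V_n\le S+2S^2N\le L$. Without (HTV), the bound $\mathbb E\,w\le1$ gives

$$
\operatorname{Lip}V_n\le S+2S^2N+B\operatorname{Lip}V_{n+1},
$$

so again $\operatorname{Lip}V_n\le L$.

It follows that $HV_{n+1}$ is Lipschitz in $(x,e)$, with constant at most $S+2S^2N+B^2L\le2B^2L$. Since $\mathbb E\,w(\hat x,a,\hat\xi)\le1+Sh$, the normalization in $\hat w$ changes the weight by at most $BSh$. Therefore

$$
\|(HV_{n+1}-\hat HV_{n+1})(x,a,\xi)\|_2\le4B^2Lh+2BS^2Nh\le5B^2Lh. \tag{A.1}
$$

Because $\mathbb E\,\hat w\le1$, this yields

$$
\|U_n\|_\infty\le\|Y_n\|_\infty\le5B^2Lh+\|U_{n+1}\|_\infty .
$$

Both norms are thus at most $5B^2LNh$.

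Replacing $V_{n+1}$ by $\bar V_{n+1}$ in (A.1) adds at most $2B\|U_{n+1}\|_\infty$, which proves the bound on $\rho_n$. The cost is a constant times the product of the numbers of steps, actions, grid points and quantization points. ∎

For a table $\theta$ with entries in $[-2\sigma,2\sigma]$, define $U_N^\theta=0$ and

$$
\begin{aligned}
Y_n^\theta(x,a)&=\mathbb E\rho_n(x,a,\xi)+\theta_n(x^\circ,a)+P^aU^\theta_{n+1}(x)-P^aU^\theta_{n+1}(x^\circ),\\
U_n^\theta(x)&=\Phi_{n,x}\big(Y_n^\theta(x,\cdot)\big).
\end{aligned} \tag{A.2}
$$

By (HTV) and the choice of the coarse grid,

$$
|P^av(x)-P^av(x^\circ)|\le2^{-k-1}\|v\|_\infty . \tag{A.3}
$$

This holds for every bounded measurable $v$, so no regularity of the estimators will be needed.

**Lemma A.2.** *Assume (HTV) and $k\ge0$. Then $\|U_n^\theta\|_\infty\le\|Y_n^\theta\|_\infty\le6\sigma$. Suppose further that $\theta$ is the projection of a table $\tilde\theta$ on $[-2\sigma,2\sigma]$, and put*

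$$
\zeta_n=\max_{z\in\Gamma,\ a\in A}\big|\tilde\theta_n(z,a)-P^aU^\theta_{n+1}(z)\big|,\qquad \zeta=\sum_{n<N}\zeta_n .
$$

*Then $\|Y_n^\theta-Y_n\|_\infty\le7\zeta$ for all $n<N$.*

*Proof.* By (A.3) and Lemma A.1, $\|Y_n^\theta\|_\infty\le3\sigma+\frac12\|U_{n+1}^\theta\|_\infty$. The first claim follows by backward induction. It implies the second when $\zeta>\sigma$, since $\|Y_n\|_\infty\le\sigma$.

Let $\zeta\le\sigma$, and suppose that $\|U^\theta_{n+1}-U_{n+1}\|_\infty\le\sum_{j>n}\zeta_j$, as is true for $n=N-1$. Then $P^aU^\theta_{n+1}(z)\in[-2\sigma,2\sigma]$, so projecting $\tilde\theta_n(z,a)$ on this interval does not increase its error. Subtracting (4.2) from (A.2) gives

$$
(Y_n^\theta-Y_n)(x,a)=P^a(U^\theta_{n+1}-U_{n+1})(x)+\big[\theta_n(x^\circ,a)-P^aU^\theta_{n+1}(x^\circ)\big].
$$

Hence $\|U_n^\theta-U_n\|_\infty\le\|Y_n^\theta-Y_n\|_\infty\le\sum_{j\ge n}\zeta_j$, which closes the induction. ∎

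For the variant without coarse grid, read $U^\theta=U$ and $Y^\theta=Y$, and delete all terms containing $x^\circ$. Then (A.2), inequality (A.3) with $k=-1$, and the bound $\|U_n^\theta\|_\infty\le6\sigma$ remain true. The next two lemmas therefore cover both versions.

**Lemma A.3.** *Fix $\theta$ with entries in $[-2\sigma,2\sigma]$. For all $n<N$, $x$, $a$ and $\ell\ge1$,*

$$
\Big\|\max_{a'}|\hat Y_n^\ell(x,a')-Y_n^\theta(x,a')|\Big\|_2\le6\sigma2^{-\ell}, \tag{A.4}
$$

$$
\big\|\Pi_n^{\ell,\ell}(x,a)-P^aU^\theta_{n+1}(x)\big\|_2\le9\sigma2^{-\ell}. \tag{A.5}
$$

*Proof.* We use backward induction with the hypothesis

$$
\sup_x\|\hat U^i_{n+1}(x)-U^\theta_{n+1}(x)\|_2\le6\sigma2^{-i}\qquad\text{for every integer }i. \tag{A.6}
$$

It holds when $n+1=N$. It always holds for $i\le0$, because the estimator is then zero.

*Step 1: bias.* Put $u^i(x)=\mathbb E\,\hat U^i_{n+1}(x)$. The sum in (4.3) telescopes in expectation, so $\mathbb E\,\Pi_n^{\ell,\ell'}(x,a)=P^au^{\ell'}(x)$. This includes the case $\ell'\le0$. By (A.3) and (A.6),

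$$
\big|\mathbb E\,\hat Y_n^\ell(x,a)-Y_n^\theta(x,a)\big|\le2^{-k-1}\|u^{\ell-k}-U^\theta_{n+1}\|_\infty\le3\sigma2^{-\ell}.
$$

*Step 2: variance.* By (A.6), $\|\hat U^i_{n+1}(x)-\hat U^{i-1}_{n+1}(x)\|_2\le18\sigma2^{-i}$ for every $x$. By independence, for $\ell'\le\ell+1$,

$$
\operatorname{Var}\Pi_n^{\ell,\ell'}(x,a)\le\sum_{i=1}^{\ell+1}\frac{324B^2\sigma^24^{-i}}{J\,4^{(1+\eta)(\ell-i)}}\le\frac{324B^2s_\eta}{J}\,\sigma^24^{-\ell}.
$$

The average of $\rho_n$ has variance at most $\sigma^24^{-\ell}/J$. Thus

$$
\sum_a\operatorname{Var}\hat Y_n^\ell(x,a)\le\frac{649B^3s_\eta}{J}\,\sigma^24^{-\ell}\le9\sigma^24^{-\ell}.
$$

*Step 3: conclusion.* The left side of (A.4) is at most the largest bias plus the square root of the sum of the variances. This proves (A.4). Since $\Phi_{n,x}$ is 1-Lipschitz, (A.6) follows at time $n$. Finally, $\Pi_n^{\ell,\ell}$ has bias at most $6\sigma2^{-\ell}$ and standard deviation at most $3\sigma2^{-\ell}$, which gives (A.5). ∎

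Let $W_N=1$. For $n<N$, let $W_n\ge1$ be the least number such that, for all $\ell\ge1$, one draw of $\hat Y_n^\ell(x,\cdot)$ and $\hat U_n^\ell(x)$ costs at most $W_n4^{(1+2\eta)\ell}$ operations.

**Lemma A.4.** *There is $C_\eta\ge1$, depending only on $\eta$, such that $\Pi_n^{\ell,\ell'}(x,a)$ costs at most*

$$
C_\eta B^3\,W_{n+1}\,4^{-\eta(\ell-\ell')}\,4^{(1+2\eta)\ell}
$$

*operations, and*

$$
W_n\le C_\eta B^4\big(1+4^{-\eta k}W_{n+1}\big). \tag{A.7}
$$

*Proof.* Each sample size is at most $2J4^{(1+\eta)j}$, since $J4^{-1-\eta}\ge1$. Up to an absolute constant, the $i$th term of $\Pi_n^{\ell,\ell'}$ therefore costs at most

$$
J\,4^{(1+\eta)(\ell-i)}\,W_{n+1}4^{(1+2\eta)i}=J\,W_{n+1}\,4^{(1+2\eta)\ell}\,4^{-\eta(\ell-i)}.
$$

Summing over $i\le\ell'$ gives the first claim. For each of at most $B$ actions, $\hat Y_n^\ell$ requires at most two such sums with $\ell'=\ell-k$, and at most $2J4^{(1+\eta)\ell}$ samples of $\rho_n$. This gives (A.7), after increasing $C_\eta$. ∎

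**Proof of Theorem 4.1.** It suffices to prove the bounds with $4\eta$ in place of $\eta$. Below, $\kappa$ depends only on $(d,q,\eta)$ and may increase from line to line. Since $B,S\ge2$, their powers absorb constants. Put $\nu=d+q$.

*Step 1: the coarse grid.* Assume (HTV). Let $k\ge0$ be the least integer with $C_\eta B^44^{-\eta k}\le\frac12$. By (A.7) and (Hgrid),

$$
W_n\le2C_\eta B^4\quad\text{for all }n,\qquad |\Gamma|\le S(2^{k+1}S)^d\le(BS)^\kappa .
$$

Neither bound depends on $N$ or $\varepsilon$.

*Step 2: the error.* The function $U^\theta_{n+1}$ depends only on the tables of times later than $n$. Condition on these tables, apply (A.5), and bound the square of a maximum by the sum of the squares. This gives

$$
\|\zeta_n\|_2\le9\sqrt{B|\Gamma|}\,\sigma2^{-m}.
$$

We have $\hat Q_n-Q_n=(\hat Y_n^m-Y_n^\theta)+(Y_n^\theta-Y_n)$. By (A.4) and Lemma A.2, the error in the theorem is at most

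$$
6\sigma2^{-m}+7\|\zeta\|_2\le R\,h\,2^{-m},\qquad R=(BS)^\kappa N^3, \tag{A.8}
$$

where we used $\sigma=45B^3S^2N^2h$. Choose

$$
h=(\varepsilon/R)^{2/(\nu+2)},\qquad m=\big\lceil\log_2h^{-\nu/2}\big\rceil .
$$

Then $Rh2^{-m}\le Rh^{1+\nu/2}=\varepsilon$.

*Step 3: the cost.* Stage 3 makes at most $B|\Gamma|$ draws of $\Pi_n^{m,m}$ for each $n$. By Lemmas A.1 and A.4, the total cost is at most

$$
(BS)^\kappa N\big(h^{-\nu}+4^{(1+2\eta)m}\big).
$$

Now $h^{-\nu}=(R/\varepsilon)^\gamma$, $4^m\le4h^{-\nu}$ and $\gamma(1+2\eta)\le\gamma+4\eta$. This proves part 1.

*Step 4: the variant.* With $k=-1$, (A.7) gives $W_n\le(5C_\eta B^4)^N$. By (A.4), the error is at most $6\sigma2^{-m}\le Rh2^{-m}$, where now $R=S^2B^{\kappa N}$. The same choice of $h$ and $m$ proves part 2. ∎

**Proof of Corollary 4.1.** For part 1, solve the first cost bound of Theorem 4.1 for $\varepsilon$. Then use $\gamma\ge1$ and $1/\gamma=\frac12+\frac1{d+q}$.

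For part 2, condition on the table and on the current state $X_n$. The bound of Lemma A.2 is uniform in the state. Together with (A.4), it shows that the chosen action $a_n$ satisfies

$$
\mathbb E\big[V_n(X_n)-Q_n(X_n,a_n)\,\big|\,\tilde\theta,X_n\big]\le2\big(6\sigma2^{-m}+7\zeta\big).
$$

By (A.8), the right side has mean at most $2\varepsilon$. Telescoping (4.1) shows that the loss of the policy is the expected sum of these gaps up to termination.

For part 3, truncation after $N$ steps with $g=0$ changes the value by at most $S\beta_0^N/(1-\beta_0)$. Take $N=O(\log(1/\varepsilon))$ in Theorem 4.1(1). ∎

## Appendix B. Proof of Theorem 4.2

We first recall the argument of Bakhvalov (1959).

**Lemma B.1.** *Let $\Psi_\nu$ be the set of 1-Lipschitz functions on $[0,1]^\nu$ that vanish on the boundary. Every adaptive randomized method that uses at most $M\ge1$ values of $\psi$ has root mean square error at least $c_\nu M^{-1/2-1/\nu}$ for $\int\psi$, for some $\psi\in\Psi_\nu$.*

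*Proof.* Divide the cube into $l^\nu$ equal cubes, where $l=\lceil(2M)^{1/\nu}\rceil$. On each small cube, let $\psi$ be the distance to its boundary, multiplied by an independent fair sign. Then $\psi\in\Psi_\nu$, and each small cube contributes $\pm c'_\nu l^{-\nu-1}$ to the integral.

Given the method's randomness and its observations, at least $l^\nu/2$ signs remain independent and fair. The conditional variance of $\int\psi$ is therefore at least $(c'_\nu)^2l^{-\nu-2}/2$. This bounds from below the mean square error averaged over the signs, and hence the worst one. ∎

In parts 1 and 2, the data do not depend on the action, and one evaluation of the data reveals at most one value of $\psi$.

*Part 1.* For $\psi\in\Psi_{d+q}$, take $F(x,a,e)=(e_1,\dots,e_d)$, $f(x,a,e)=\psi(x,e)$ and $g=0$. The kernel does not depend on $x$, so (HTV) holds. Since $\psi(0,\cdot)=0$, we have $V_{N-2}(0)=\int\psi$. Apply Lemma B.1.

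*Part 2.* Write $e=(e_1,e')$. For $\psi\in\Psi_{2d-1}$, take $f=0$, $g(x)=x_1$ and

$$
F(x,a,e)=\big(e_1+\psi(x,e')\,e_1(1-e_1),\ e'\big).
$$

Since $|\psi|\le\frac12$, the first coordinate is a bijection of $[0,1]$ as a function of $e_1$, with derivative in $[\frac12,\frac32]$. The transition density at $(y_1,y')$, with respect to Lebesgue measure, is

$$
\big((1+\psi(x,y'))^2-4\psi(x,y')\,y_1\big)^{-1/2}.
$$

The expression in parentheses lies in $[\frac14,\frac94]$. The density is therefore at most 2, and it is Lipschitz in $x$ with an absolute constant.

Starting from $x=0$, the next state is uniform on the cube. Hence $V_{N-2}(0)=\frac12+\frac16\int\psi$, and Lemma B.1 applies with $\nu=2d-1$.

*Part 3.* We adapt the hidden-leaf argument of Kearns, Mansour and Ng (2002). Take $A=\{0,1\}$, $f=0$ and

$$
F(x,a,e)=\big(x_2,\dots,x_d,\ (x_1+a)/2\big).
$$

From $0$, the states reachable in $N=dj$ steps are the $2^{dj}$ points of $2^{-j}\{0,\dots,2^j-1\}^d$. For each such point $z$, put $g_z(x)=(2^{-j-1}-|x-z|_\infty)^+$. The sets $\{g_z>0\}$ are disjoint. The value $V_0(0)$ is $0$ for $g=0$ and $8\varepsilon$ for $g=g_z$.

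Consider a method with error at most $\varepsilon$. By Chebyshev's inequality, its output exceeds $4\varepsilon$ with probability at most $\frac1{16}$ when $g=0$, and at least $\frac{15}{16}$ when $g=g_z$. With the same randomness, the two runs coincide until the method queries $\{g_z>0\}$. So when $g=0$, it queries each of these $2^{dj}$ sets with probability at least $\frac78$. Therefore $M\ge\frac78\,2^{dj}=\frac78(16\varepsilon)^{-d}$. ∎
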